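\documentclass[pra,10pt,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\>{\rangle}
\def\<{\langle}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Optimal secret size of approximate quantum secret sharing\\ at large threshold margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dealer encodes a $q$-dimensional quantum secret into $n$ shares of dimension $d$, so that any $t$ players can reconstruct it with infidelity at most $\epsilon$. With margin $k=2t-n$, the quantum Singleton bound allows $k\log d$ qubits of secret. We show that accuracy costs a further $\log(1/\epsilon)$ qubits when the margin is large. If $\epsilon\le1/8$, $n-t\ge2$ and $k\ge(d/\epsilon)^4$, then every scheme has $q\le1700\,\epsilon d^{k+2}$, while random schemes reach $q=\lfloor\epsilon d^k/16\rfloor$. The bound covers all encodings, including degenerate and mixed ones, and holds even for the error averaged over the authorised sets. For that error it is tight up to a universal constant when $d$ is a prime power and $d^k/q$ is a fixed power of $d^2$. For fixed $d$, the cost remains $(1+o(1))\log(1/\epsilon)$ as $\epsilon\to0$, provided that $\log(1/\epsilon)=o(k)$ and $n-t\ge\log(1/\epsilon)$.
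\end{abstract}

\maketitle

\section{Introduction}

Secret sharing protects a message by spreading it among several players~\cite{Shamir}. In quantum secret sharing (QSS) the message is a quantum state~\cite{CGL,Got}. A scheme in which any $t$ of $n$ players can reconstruct the secret is a quantum code that corrects $e=n-t$ erasures, and the $e$ absent players then learn nothing. No-cloning forces the \emph{margin} $k=t-e=2t-n$ to be positive. The quantum Singleton bound~\cite{KL,CC,Rains} says more: shares of dimension $d$ can carry a secret of dimension at most $d^k$. For fixed $d$ and $e\ge2$, exact schemes meet this bound only for boundedly many players~\cite{HG}.

Allowing a small error enlarges what codes can do~\cite{CGS,BGG}. Ouyang, Goswami, Romero, Sanders, Hsieh and Tomamichel~\cite{Ouyang} set up a general theory of approximate QSS. They proved that the reconstruction error of a scheme equals its secrecy error, and that both are determined by a R\'enyi entanglement-assisted capacity of the adversary's channel. Their theorem evaluates a given scheme. It leaves the question of how good the best scheme is.

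Random encodings reach infidelity $\epsilon$ with a secret of dimension about $\epsilon d^k$~\cite{HP,MTW}. They therefore give up $\log(1/\epsilon)$ qubits relative to the Singleton bound. The known extensions of that bound to approximate codes~\cite{GHW,MW,Wilde} do not demand such a loss, since they all permit dimension $d^k$. The loss might thus be a defect of random coding that a structured code avoids. In their study of the erasure threshold, Gullans \emph{et al.}~\cite{Gullans} took as a working assumption that optimal codes behave like random ones. Weight enumerators and related methods bound quadratic quantities, such as the probability of an undetected error~\cite{ABKL} or the purities of marginals~\cite{Guo,Cuts}. Such bounds do not directly control the fidelity, because a component of very small probability can dominate a purity.

Here we prove that the loss of $\log(1/\epsilon)$ qubits is necessary for every scheme, provided that $e\ge2$ and the margin is large in terms of $\epsilon$. In that regime this fixes the optimal secret size to within $2\log d+O(1)$ qubits. It also shows that long qubit codes of positive rate, at a bounded number of erasures below the threshold, cannot beat random codes by more than a constant factor in error. The result is an analogue of the entropy-loss bound for randomness extractors~\cite{RT}.

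The proof shows that a very accurate scheme can be enlarged. We translate the code by about $1/\epsilon$ low-weight errors and use the choice of translate as an additional secret. The Singleton bound for the enlarged scheme then gives the loss. Unions of translates~\cite{GB} and packing arguments are standard in coding theory. The new step is to prove that the translates are distinguishable up to an error $O(\epsilon)$, with a constant independent of all dimensions and with no assumption that the code is nondegenerate.

\section{Main result}

A $(t,n)$ scheme is a channel $\mathcal E$ from a $q$-dimensional system to $n$ qudits of dimension $d\ge2$. Throughout,
\begin{equation}
e=n-t,\qquad k=2t-n\ge1,
\end{equation}
logarithms are binary, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. We write $\pi_X$ for the maximally mixed state of $X$, $\Phi$ for the standard maximally entangled state, and $\psi_X$ for the marginal of a vector $\psi$ on $X$.

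Following Ref.~\cite{Ouyang}, the \emph{worst-case error} of a scheme is
\begin{equation}
\epsilon(\mathcal E)=1-\min_{|A|=t}\max_{\mathcal R}F_\diamond(\mathcal R\circ\tr_{\bar A}\circ\,\mathcal E,\mathcal I).
\end{equation}
Here $\bar A$ is the complement of $A$, $\mathcal R$ is a recovery channel, and $F_\diamond$ is the fidelity of the two outputs, minimised over pure inputs that may be entangled with a reference. The adversary holds $\bar A$ and the environment of $\mathcal E$. Attacks on her own systems do not change the error, and noise on the shares in $A$ can only raise it. As in the formal definitions of Ref.~\cite{Ouyang}, nothing is required of sets of size strictly between $e$ and $t$.

Our bounds apply to a weaker criterion. For a state $\rho_{XA}$ let
\begin{equation}
f(X|A)=\max_{\mathcal R}\<\Phi|(\mathcal I\otimes\mathcal R)(\rho_{XA})|\Phi\>,
\end{equation}
where $\mathcal R$ maps $A$ to a copy of $X$. The \emph{mean error} of a state on a $q$-dimensional reference $R$ and the $n$ shares is the average of $1-f(R|A)$ over all sets $A$ of size $t$. The mean error $\bar\epsilon(\mathcal E)$ of a scheme is that of the state $(\mathcal I\otimes\mathcal E)(\Phi)$. Clearly $\bar\epsilon(\mathcal E)\le\epsilon(\mathcal E)$.

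\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/8$, and consider any $(t,n)$ scheme with mean error at most $\epsilon$.
\begin{itemize}
\item[(a)] If an integer $r\ge1$ satisfies $2r\le e$ and $\binom{k+4r}{r}\ge\epsilon^{-4}$, then $q\le600\,\epsilon\,d^{k+4r}$.
\item[(b)] If $e\ge2$ and $k\ge(d/\epsilon)^4$, then $q\le1700\,\epsilon\,d^{k+2}$.
\end{itemize}
The same bounds hold for any state on $R$ and the shares with mean error at most $\epsilon$.
\end{theorem}

The condition $e\ge2$ is needed, since the $[[n,n-2,2]]$ qubit codes are exact and have $q=2^k$ for all even $n$. The constants have not been optimised.

The matching constructions are standard. Part (a) below is a form of the random coding bound~\cite{HP,MTW}, and part (b) uses Hermitian stabiliser codes~\cite{AK,KKKS}. Both are proved in the Supplemental Material.

\begin{proposition}\label{prop:ach}
(a) If $0<\epsilon<1$, $q\le\epsilon d^k/16$ and $\epsilon d^t\ge32(n+1)$, then some scheme has worst-case error at most $\epsilon$.

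(b) If $d$ is a prime power, $e\ge1$ and $q=d^{k-2s}$ for an integer $0\le s<k/2$, then some scheme has mean error at most $4q/d^{k+2}$.
\end{proposition}

The condition $\epsilon d^t\ge32(n+1)$ holds whenever $k\ge(d/\epsilon)^4$ and $\epsilon\le1/8$, because then $t\ge2^{16}$, $\epsilon\ge1/t$ and $n\le2t$. Let $q^*$ be the largest secret dimension of a scheme with error at most $\epsilon$, under either criterion.

\begin{corollary}\label{cor}
(i) Let $h=\log(1/\epsilon)\ge3$, $k\ge256h$ and $r=\lceil4h/\log(k/h)\rceil$. If $e\ge2r$, then
\begin{equation}\label{eq:size}
-5\le\log q^*-\bigl(k\log d-h\bigr)\le10+4r\log d.
\end{equation}

(ii) Let $q\le d^k$ and $\epsilon_0=q/(1700\,d^{k+2})$. If $e\ge2$ and $k\ge(2d/\epsilon_0)^4$, then every scheme has mean error at least $\epsilon_0$.
\end{corollary}

\begin{proof}
In (i) we have $r\le h$, so $\binom{k+4r}{r}\ge(k/h)^r\ge2^{4h}$ and Theorem~\ref{thm:main}(a) applies. Also $\epsilon d^t\ge2^{t/2}\ge32(2t+1)$, so Proposition~\ref{prop:ach}(a) applies with $q=\lfloor\epsilon d^k/16\rfloor\ge\epsilon d^k/32$. In (ii), a scheme with $\bar\epsilon<\epsilon_0$ would contradict Theorem~\ref{thm:main}(b) with $\epsilon=\max\{\bar\epsilon,\epsilon_0/2\}$.
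\end{proof}

For fixed $d$, the right side of \eqref{eq:size} stays bounded when $\epsilon$ is inverse polynomial in $k$. It is $o(h)$ when $h\to\infty$ and $h=o(k)$, and in that case $e\ge h$ eventually implies $e\ge2r$. For a prime power $d$, $q=d^{k-2s}$, $e\ge2$ and $k$ large in terms of $d$ and $s$, the optimal mean error lies between $d^{-2s-2}/1700$ and $4d^{-2s-2}$. The power of $d$ in Theorem~\ref{thm:main}(b) is therefore the right one.

\medskip
{\em Proof of Theorem \ref{thm:main}.}
The function $f(R|A)$ is convex in the state. Hence any decomposition of the given state into pure states contains one with mean error at most $\epsilon$. Fix such a pure state $\psi$. We do not assume that $\psi_R$ is maximally mixed.

For a pure state $\Psi$ on $XAB$, Uhlmann's theorem gives the duality~\cite{KRS}
\begin{equation}\label{eq:dual}
f(X|A)=\max_\sigma F(\Psi_{XB},\pi_X\otimes\sigma_B).
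\end{equation}
For a set $B$ of players put $\delta_B=\sqrt{1-f(R|\bar B)}$, evaluated on $\psi$. This quantity is nondecreasing in $B$. So for any random set $B$ of size at most $e$ whose law is invariant under permutations of the players,
\begin{equation}\label{eq:avg}
\E\,\delta_B^2\le\epsilon .
\end{equation}
We also use the Bures distance $\Delta=(2-2\sqrt F)^{1/2}$. It is at least the purified distance $\sqrt{1-F}$, which satisfies the triangle inequality~\cite{Tom}.

The first step is an operator form of the Singleton bound. Let a recovery channel on $A$ have Stinespring isometry $U:A\to\hat XJ$, where $\hat X$ is a copy of $X$, and put $K=\<\Phi|_{X\hat X}U$. We call $P=K^\dagger K$ its \emph{recovery test}. We have $0\le P\le I$, and $f(X|A)$ is the largest expectation of a recovery test.

\begin{lemma}\label{lem:mono}
Let $X,M,B_1,B_2$ be distinct systems, and let $P_i$ be a recovery test for $X$ from $MB_i$. For every operator $W$ on $MB_1$,
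\begin{equation}\label{eq:weighted}
\|P_1WP_2\|\le\frac{\dim M}{\dim X}\left\|\frac{\tr_M(W^\dagger W)}{\dim M}\right\|^{1/2}.
\end{equation}
Moreover, every state satisfies
\begin{equation}\label{eq:singleton}
\bigl(1-f(X|MB_1)\bigr)+\bigl(1-f(X|MB_2)\bigr)\ge1-\frac{\dim M}{\dim X}.
\end{equation}
\end{lemma}

Inequality \eqref{eq:singleton} is a one-shot Singleton bound; compare Refs.~\cite{GHW,Wilde}. The weight $W$ in \eqref{eq:weighted} will control degeneracy.

\begin{proof}
Let $|x\>$ and $|z\>$ run over the standard bases of $\hat X$ and $M$. Define $Y_{xz}=\<x|U_1W|z\>:B_1\to J_1$ and $Y'_{xz}=\<x|U_2|z\>:B_2\to J_2$. Then
\begin{equation}
K_1WK_2^\dagger=\frac1{\dim X}\sum_{x,z}Y_{xz}\otimes Y_{xz}'^{\dagger},
\end{equation}
with $\sum Y_{xz}^\dagger Y_{xz}=\tr_M(W^\dagger W)$ and $\sum Y_{xz}'^{\dagger}Y'_{xz}=(\dim M)I$. For unit vectors $u$ on $J_1B_2$ and $v$ on $B_1J_2$, the Cauchy--Schwarz inequality gives
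\begin{equation}
\Bigl|\sum_{x,z}\bigl\<(I\otimes Y'_{xz})u\big|(Y_{xz}\otimes I)v\bigr\>\Bigr|\le\sqrt{\dim M}\,\|\tr_M(W^\dagger W)\|^{1/2}.
\end{equation}
So $\|K_1WK_2^\dagger\|$ is at most the right side of \eqref{eq:weighted}. This proves \eqref{eq:weighted}, as the $K_i$ are contractions. Finally, $P_1+P_2$ has the same norm as the $2\times2$ block matrix $(K_iK_j^\dagger)_{i,j}$. That norm is at most $1+\|K_1K_2^\dagger\|$, and the case $W=I$ gives \eqref{eq:singleton}.
\end{proof}

Average \eqref{eq:singleton}, with $X=R$, over all partitions of the players with $|B_1|=|B_2|=e$. This gives $2\epsilon\ge1-d^k/q$, and hence
\begin{equation}\label{eq:crude}
q\le\tfrac43d^k.
\end{equation}

The second step is a union bound for the coherence between several branches of a state. Let $\alpha,\beta$ be unit vectors on $HH'$, and let $\Gamma=\tr_{H'}|\alpha\>\<\beta|$. Write $\alpha_H=\sum_i\lambda_i|u_i\>\<u_i|$ and $\beta_H=\sum_j\mu_j|v_j\>\<v_j|$, keeping only positive eigenvalues. Define
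\begin{equation}
O=\sum_{i,j}\frac{2\<u_i|\Gamma|v_j\>}{\lambda_i+\mu_j}|u_i\>\<v_j|,\qquad
\kappa_H(\alpha,\beta)=\tr(O^\dagger\Gamma).
\end{equation}
The operator $O$ is an off-diagonal version of the symmetric logarithmic derivative~\cite{BC}. It solves $\alpha_HO+O\beta_H=2\Gamma$, so
\begin{equation}\label{eq:kappa}
\kappa_H(\alpha,\beta)=\<\beta|O^\dagger|\alpha\>=\tfrac12\bigl(\|O^\dagger\alpha\|^2+\|O\beta\|^2\bigr).
\end{equation}
It also satisfies $\|O\|\le1$. Indeed, let $u,v$ be unit vectors with $Ov=su$, $O^\dagger u=sv$ and $s>0$. Then $u$ lies in the support of $\alpha_H$, and
\begin{equation}
s\bigl(\<u|\alpha_H|u\>+\<v|\beta_H|v\>\bigr)=2\<u|\Gamma|v\>\le2\sqrt{\<u|\alpha_H|u\>\<v|\beta_H|v\>},
\end{equation}
which forces $s\le1$.

\begin{lemma}\label{lem:union}
Let $\alpha_1,\dots,\alpha_N$ be unit vectors on $HH'$, and let $\Psi=N^{-1/2}\sum_l|l\>_L\otimes\alpha_l$. Then
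\begin{equation}
\Delta^2\Bigl(\Psi_{LH},\frac1N\sum_l|l\>\<l|\otimes(\alpha_l)_H\Bigr)\le\frac1N\sum_{l\ne l'}\kappa_H(\alpha_l,\alpha_{l'}).
\end{equation}
\end{lemma}

This is the known comparison of the Bures distance with the Bures $\chi^2$ divergence~\cite{BOW}, applied blockwise. It plays the part that pairwise bounds play in state discrimination~\cite{AM}. A proof is in the Supplemental Material.

The third step, which is the main one, bounds $\kappa$ for two translates of $\psi$. Fix $r\ge1$ with $2r\le e$. Order the players uniformly at random. Let $B_1$ be the first $e-2r$ players, $B_2$ the next $e-2r$, and $M$ the remaining
\begin{equation}
m=k+4r
\end{equation}
players. Put $D=d^m/q$.

An \emph{error family with parameter $\eta$} is a finitely supported distribution on pairs $(V,V')$ of isometries $M\to L'M$, where $L'$ is an auxiliary register that may be trivial. Each pair carries a \emph{type}, and we require three properties.
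\begin{enumerate}
\item The two isometries of a pair act as the identity outside a common set of at most $2r$ qudits.
\item If $(V,V')$ and $(U,U')$ have different types, then $V'^\dagger YV$ and $U'^\dagger Y'U$ are Hilbert--Schmidt orthogonal on $M$ for all operators $Y,Y'$ on $L'$.
\item Two independent pairs have the same type with probability at most $\eta$.
\end{enumerate}
The family refers to the positions $1,\dots,m$ within $M$, and is sampled independently of the ordering.

\begin{lemma}\label{lem:key}
For every error family with parameter $\eta$, and for $i=1,2$,
\begin{equation}
\bar\kappa:=\E\,\kappa_{L'RB_i}(V\psi,V'\psi)\le34\,\epsilon+2D\sqrt\eta .
\end{equation}
The mean is over both the ordering and the pair.
\end{lemma}

\begin{proof}
By symmetry take $i=1$. Fix the ordering and the pair. Let $O$ be the operator on $H=L'RB_1$ associated with $\alpha=V\psi$ and $\beta=V'\psi$. For an operator $Y$ on $H$ write $[Y]=V'^\dagger Y^\dagger V$. Put $a=\|O^\dagger V\psi\|$ and $a'=\|OV'\psi\|$. By \eqref{eq:kappa},
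\begin{equation}
\kappa=\<\psi|[O]|\psi\>,\qquad a^2+a'^2=2\kappa .
\end{equation}
Split $O=O_0+O_1$, where $O_0=I_R\otimes\tr_R(O)/q$. Then $\|O_0\|\le1$, $\|O_1\|\le2$ and $\tr_RO_1=0$. The part $O_1$ measures leakage of the secret, and the part $O_0$ measures degeneracy.

We begin with $O_1$. Let $T$ consist of $B_1$ and the qudits on which the pair acts. Then $|T|\le e$, and the law of $T$ is permutation invariant. Put $\delta=\delta_T$. Append to $\psi$ an ancilla in a fixed pure state, on which no operator will act. By \eqref{eq:dual} and Uhlmann's theorem, some state $\pi_R\otimes\sigma_T$ has a purification whose squared overlap with $\psi$ is $1-\delta^2$. Let $\phi$ be the projection of $\psi$ onto that purification, and put $\xi=\psi-\phi$. Then $\|\xi\|=\delta$, and $\phi_{RT}$ is proportional to $\pi_R\otimes\sigma_T$.

The operator $[O_1]$ acts on $RT$ and has zero partial trace over $R$. Hence $\<\phi|[O_1]|\phi\>=0$. The marginals of $V\phi$ and $V'\phi$ on $H$ also have $\pi_R$ as a tensor factor. So $O_0^\dagger V\phi\perp O_1^\dagger V\phi$ and $O_0V'\phi\perp O_1V'\phi$. For $j=0,1$ it follows that
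\begin{equation}\label{eq:parts}
\|[O_j]\phi\|\le\|O^\dagger V\phi\|\le a+\delta,\qquad
\|[O_j]^\dagger\phi\|\le\|OV'\phi\|\le a'+\delta .
\end{equation}
Expanding $\psi=\phi+\xi$, we obtain
\begin{equation}\label{eq:leak}
|\<\psi|[O_1]|\psi\>|\le\delta(a+\delta)+\delta(a'+\delta)+2\delta^2=\delta(a+a')+4\delta^2 .
\end{equation}
The case $j=0$ of \eqref{eq:parts} gives
\begin{equation}\label{eq:small}
\|[O_0]\psi\|\le a+2\delta,\qquad\|[O_0]^\dagger\psi\|\le a'+2\delta .
\end{equation}
These estimates involve only $\psi$, so we discard the ancilla.

The contribution of $O_0$ can be large for a single pair, and we bound it after averaging. Keep the ordering fixed, and let $W$ be the mean of $[O_0]$ over the pair. It is a contraction on $MB_1$. The operator $W^\dagger W$ is the mean of $[O_0]^\dagger[\tilde O_0]$ over two independent pairs. Expand $O_0$ and $\tilde O_0$ in products of operators on $L'$ and on $B_1$. Property 2 shows that $\tr_M([O_0]^\dagger[\tilde O_0])=0$ when the types differ. In all cases this partial trace has norm at most $d^m$. Thus $\|\tr_M(W^\dagger W)\|\le\eta d^m$.

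Let $P_1$ and $P_2$ be optimal recovery tests for $R$ from $MB_1$ and from $MB_2$. Lemma~\ref{lem:mono} gives $\|P_1WP_2\|\le D\sqrt\eta$. The vectors $\xi_i=(I-P_i)\psi$ satisfy $\|\xi_1\|\le\delta_{B_2}$ and $\|\xi_2\|\le\delta_{B_1}$, and
\begin{equation}
\<\psi|W|\psi\>=\<\psi|P_1WP_2|\psi\>+\<\xi_1|W|\psi\>+\<\psi|W|\xi_2\>-\<\xi_1|W|\xi_2\>.
\end{equation}
Therefore
\begin{equation}\label{eq:degen}
|\<\psi|W|\psi\>|\le D\sqrt\eta+\delta_{B_2}\|W\psi\|+\delta_{B_1}\|W^\dagger\psi\|+\delta_{B_1}\delta_{B_2}.
\end{equation}

Now average over the ordering as well. The root mean squares of $a$ and $a'$ sum to at most $2\sqrt{\bar\kappa}$. By \eqref{eq:avg}, those of $\delta$, $\delta_{B_1}$ and $\delta_{B_2}$ are each at most $\sqrt\epsilon$. By \eqref{eq:small} and convexity, those of $\|W\psi\|$ and $\|W^\dagger\psi\|$ sum to at most $2\sqrt{\bar\kappa}+4\sqrt\epsilon$. Adding the means of \eqref{eq:leak} and \eqref{eq:degen} and using Cauchy--Schwarz, we get
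\begin{equation}
\bar\kappa\le D\sqrt\eta+4\sqrt{\epsilon\bar\kappa}+9\epsilon .
\end{equation}
The lemma follows from $4\sqrt{\epsilon\bar\kappa}\le\bar\kappa/2+8\epsilon$.
\end{proof}

The fourth step enlarges the scheme and proves part (a). Let $Z$ be the clock operator, $Z|j\>=\exp(2\pi\mathrm ij/d)|j\>$. For $S\subseteq M$ let $Z_S$ apply $Z$ to each qudit of $S$. Consider the pair $(Z_S,Z_{S'})$, where $S$ and $S'$ are independent uniform $r$-element subsets of $M$. Take $L'$ trivial, and let the type be the operator $Z_{S'}^\dagger Z_S$. Distinct types are distinct products of powers of $Z$, so they are orthogonal. The type and $S'$ together determine $S$, so each type has probability at most $1/\binom mr\le\epsilon^4$. Lemma~\ref{lem:key} gives $\bar\kappa\le34\epsilon+2D\epsilon^2$.

Let $N=\lceil2D\rceil$. Draw independent uniform $r$-element subsets $S_1,\dots,S_N$ of $M$, and form
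\begin{equation}
\Psi=\frac1{\sqrt N}\sum_{l=1}^N|l\>_L\otimes Z_{S_l}\psi .
\end{equation}
We treat $X=LR$ as the new reference, so that $\dim M/\dim X=D/N\le1/2$. Each vector $Z_{S_l}\psi$ has marginal $\psi_{RB_i}$ on $RB_i$. By Lemma~\ref{lem:union},
\begin{equation}
\E\,\Delta^2(\Psi_{LRB_i},\pi_L\otimes\psi_{RB_i})\le(N-1)\bar\kappa\le2D\bar\kappa .
\end{equation}
By \eqref{eq:dual}, the state $\pi_L\otimes\psi_{RB_i}$ is within purified distance $\delta_{B_i}$ of a state $\pi_X\otimes\sigma_{B_i}$. Use the triangle inequality, and then \eqref{eq:dual} for $\Psi$. Each of the two terms on the left of \eqref{eq:singleton} has mean at most $4D\bar\kappa+2\epsilon$. With $y=D\epsilon$, this gives
\begin{equation}
\tfrac12\le8D\bar\kappa+4\epsilon\le272y+16y^2+4\epsilon .
\end{equation}
By \eqref{eq:crude} we have $D\ge12$, so $4\epsilon\le y$. Thus $1/2\le273y+16y^2$, which forces $y\ge1/600$. This is part (a).

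For part (b) we take $r=1$ and store more information at each altered qudit. Suppose that $q>1700\,\epsilon d^{k+2}$. Together with \eqref{eq:crude}, this gives
\begin{equation}\label{eq:contra}
D\epsilon<\frac{d^2}{1700},\qquad d^2\epsilon<\frac{4/3}{1700}.
\end{equation}
Let $w_1,\dots,w_{d^2-1}$ be the Weyl operators other than the identity. They are traceless, mutually orthogonal unitaries. Write $w_g^{(x)}$ for $w_g$ acting on qudit $x\in M$, and define the isometry
\begin{equation}
V_x=\frac1{\sqrt{d^2-1}}\sum_{g=1}^{d^2-1}|g\>_{L'}\otimes w_g^{(x)}.
\end{equation}

We use two error families. The first consists of the pairs $(w_g^{(x)},w_{g'}^{(x)})$ with uniform $x$ and uniform $g\ne g'$. It has no auxiliary register, and the type is $x$. Property 2 holds because $w_{g'}^\dagger w_g$ is traceless. The second consists of the pairs $(V_x,V_{x'})$ with uniform $x\ne x'$, and the type is $\{x,x'\}$. Property 2 holds because $V_{x'}^\dagger YV_x$ is a combination of Weyl operators with support exactly $\{x,x'\}$. In both families we may take $\eta=1/m\le(\epsilon/d)^4$. By \eqref{eq:contra} and Lemma~\ref{lem:key}, both have $\bar\kappa\le35\epsilon$.

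Let $N=\lceil2D/(d^2-1)\rceil$. By \eqref{eq:contra},
\begin{equation}\label{eq:N}
(N-1)\epsilon<\frac{8/3}{1700},
\end{equation}
and in particular $N\le m$. Draw distinct qudits $x_1,\dots,x_N$ of $M$ uniformly, and form
\begin{equation}
\Psi=\frac1{\sqrt N}\sum_{l=1}^N|l\>_L\otimes V_{x_l}\psi .
\end{equation}
The new reference $X=LL'R$ has dimension $N(d^2-1)q\ge2\dim M$. We pass from $\Psi_{XB_i}$ to a product state in three moves:
\begin{equation}
\Psi_{XB_i}\;\to\;\frac1N\sum_l|l\>\<l|\otimes(V_{x_l}\psi)_{L'RB_i}\;\to\;\pi_{LL'}\otimes\psi_{RB_i}\;\to\;\pi_X\otimes\sigma_{B_i}.
\end{equation}
By Lemma~\ref{lem:union} and the second family, the first move has $\E\Delta^2\le35(N-1)\epsilon$. For the second move, $\Delta^2$ is the average of its values on the $N$ blocks. In block $l$ we apply Lemma~\ref{lem:union} to the $d^2-1$ vectors $w_g^{(x_l)}\psi$, with $L'$ as the index register. The first family then gives $\E\Delta^2\le35(d^2-2)\epsilon$. The third move has purified distance $\delta_{B_i}$.

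The square of a sum of three numbers is at most three times the sum of their squares. So \eqref{eq:dual}, \eqref{eq:singleton}, \eqref{eq:contra} and \eqref{eq:N} give
\begin{equation}
\tfrac12\le6\bigl(35(N-1)+35(d^2-2)+1\bigr)\epsilon\le210\,(N-1+d^2)\,\epsilon<\frac{840}{1700}.
\end{equation}
This contradiction proves part (b) and completes the proof of Theorem~\ref{thm:main}. $\square$

\section{Conclusion, discussion, and open questions}

When at least two players may be absent and $k\ge(d/\epsilon)^4$, the best scheme with error $\epsilon\le1/8$ carries $k\log d-\log(1/\epsilon)+O(\log d)$ qubits. For qubit shares, random encodings are therefore optimal to within a universal number of qubits, whatever the number of players.

The result also bounds the adversary's capacity. Let $C$ be the entanglement-assisted capacity, in nats, of the channel from the secret to the adversary, maximised over the authorised sets. Let $\tilde C$ be its R\'enyi variant of order $1/2$. Ref.~\cite{Ouyang} shows that $C\ge\tilde C$ and $\epsilon(\mathcal E)=1-\exp(-\tilde C)$. Under the hypotheses of Corollary~\ref{cor}(ii), every encoding thus leaves the adversary
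\begin{equation}
C\ge\tilde C\ge\frac{q}{1700\,d^{k+2}}.
\end{equation}

For nondegenerate schemes the margin need not be large. Suppose that the encoding is an isometry, and that $\psi=(\mathcal I\otimes\mathcal E)(\Phi)$ satisfies $\E[1-F(\psi_{RB},\pi_{RB})]\le\epsilon\le1/8$ over sets $B$ of size $e\ge2$. Some set $B_0$ of size $e-2$ has the same property when the mean is restricted to $B\supset B_0$. As in Rains's construction for pure codes~\cite{Rains}, move $B_0$ into the reference. By \eqref{eq:dual}, the result is a state with mean error at most $\epsilon$, reference dimension $qd^{e-2}$, two erasures and margin $t-2$. Theorem~\ref{thm:main}(b) then gives $q\le1700\,\epsilon d^{k+2}$ as soon as $t-2\ge(d/\epsilon)^4$. This includes the case $n=2t-1$.

Three questions are not settled here. The first is whether degenerate schemes with many players obey a similar bound at small margin. The second concerns the worst-case error, for which our two bounds on $q^*$ differ by a factor of order $d^2$. The third is the exact trade-off when $\log(1/\epsilon)$ is a fixed fraction of $k$. Corollary~\ref{cor}(i) gives only its leading term as that fraction tends to zero.

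\appendix
\section{Supplemental Material}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
Let $\omega=\Psi_{LH}$, and let $\sigma$ be its block-diagonal part with respect to $L$. Since $\omega\le N\sigma$, we may work on the support of $\sigma$. Let $O_{ll'}$ be the operator associated with $(\alpha_l,\alpha_{l'})$. Then $O_{l'l}=O_{ll'}^\dagger$, so $\Lambda=\sum_{l\ne l'}|l\>\<l'|\otimes O_{ll'}$ is Hermitian. It satisfies
\begin{equation}
\sigma\Lambda+\Lambda\sigma=2(\omega-\sigma),\qquad
\tr(\sigma\Lambda^2)=\tr\bigl(\Lambda(\omega-\sigma)\bigr)=\frac1N\sum_{l\ne l'}\kappa_H(\alpha_l,\alpha_{l'}).
\end{equation}
By Ref.~\cite{FC}, there is a projective measurement $\{\Pi_z\}$ whose outcome distributions $p$ on $\omega$ and $p'$ on $\sigma$ satisfy $\sum_z\sqrt{p_zp'_z}=\sqrt{F(\omega,\sigma)}$. Put $Y=\sum_z(p_z/p'_z-1)\Pi_z$ and $\chi^2=\sum_z(p_z-p'_z)^2/p'_z$. Then $\tr(\sigma Y^2)=\chi^2$, and
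\begin{equation}
\chi^2=\tr\bigl(Y(\omega-\sigma)\bigr)=\operatorname{Re}\tr(Y\sigma\Lambda)\le\sqrt{\chi^2\,\tr(\sigma\Lambda^2)}.
\end{equation}
Hence $\Delta^2(\omega,\sigma)=\sum_z(\sqrt{p_z}-\sqrt{p'_z})^2\le\chi^2\le\tr(\sigma\Lambda^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ach}(a)]
We use the following fact~\cite[Theorem II.13]{DS}. Let an $N_1\times N_2$ matrix with $N_1\ge N_2$ have independent real Gaussian entries of mean zero and variance $1/N_1$. Then all its singular values lie within $\sqrt{N_2/N_1}+u$ of $1$, except with probability at most $2\exp(-N_1u^2/2)$.

Let $G$ be a $d^n\times q$ matrix with independent real Gaussian entries of mean zero and variance $d^{-n}$. For $|A|=t$, let $B'$ be a copy of $\bar A$. Define $G_A:\mathbb C^q\otimes B'\to A$ by
\begin{equation}\label{eq:reshape}
G|v\>=(G_A\otimes I_{\bar A})\bigl(|v\>\otimes|\Phi\>_{B'\bar A}\bigr).
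\end{equation}
Then $G_A$ is a $d^t\times qd^e$ Gaussian matrix with entries of variance $d^{-t}$. Take $u=\sqrt\epsilon/4$. Since $2^{n+1}\exp(-\epsilon d^t/32)<1$, we can fix $G$ so that the singular values of every $G_A$ lie within $\sqrt\epsilon/2$ of $1$.

Replacing $G_A$ in \eqref{eq:reshape} by its polar isometry defines an isometry $U_A$ with $\|G-U_A\|\le\sqrt\epsilon/2$. The set $A$ can decode $U_A$ exactly. The singular values of $G$ also lie within $\sqrt\epsilon/2$ of $1$. So the polar isometry $U$ of $G$ satisfies $\|U-U_A\|\le\sqrt\epsilon$ for every $A$. On any pure input with a reference, the outputs of $U$ and $U_A$ have fidelity at least $(1-\epsilon/2)^2\ge1-\epsilon$. Encode with $U$, and let $A$ apply the decoder of $U_A$. Monotonicity of the fidelity gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ach}(b)]
Give $\mathbb F_{d^2}^n$ the Hermitian form $\sum_iv_i^dv'_i$. A subspace $S\subseteq S^\perp$ of dimension $j$ defines a stabiliser code of dimension $d^{n-2j}$. This code corrects the erasure of $B$ exactly if no nonzero vector of $S^\perp$ is supported in $B$~\cite{AK,KKKS}. Take $j=e+s$, and choose $S$ uniformly among such subspaces.

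We use two facts about a nondegenerate Hermitian space of dimension $l\ge1$~\cite{Taylor}. Its unitary group is transitive on the isotropic lines and on the non-isotropic lines. The fraction of its vectors that are isotropic, counting zero, is
\begin{equation}
\frac1d\bigl(1+(-1)^l(d-1)d^{-l}\bigr)\le\frac5{4d}.
\end{equation}
Since $n\ge3$, a fraction at least $27/(32d)$ of the vectors of $\mathbb F_{d^2}^n$ are nonzero and isotropic, and a fraction at least $3/8$ are non-isotropic. The space $S^\perp/S$ is nondegenerate of dimension $k-2s\ge1$. So at most a fraction $5/(4d)$ of $S^\perp$ is isotropic.

The subspace $S^\perp$ contains a fraction $d^{-2j}$ of all vectors. By transitivity, a fixed line lies in $S^\perp$ with probability at most $\max\{40/27,8/3\}\,d^{-2j}\le3d^{-2j}$. At most $\frac43d^{2e-2}$ lines are supported in a given set of size $e$. The erasure of that set is therefore exactly correctable except with probability at most $4d^{-2s-2}=4q/d^{k+2}$. Averaging over the sets shows that some $S$ has mean error at most this value.
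\end{proof}

\begin{thebibliography}{99}

\bibitem{Shamir} A.~Shamir, ``How to share a secret,'' {\em Commun. ACM}, vol.~22, p.~612, 1979.

\bibitem{CGL} R.~Cleve, D.~Gottesman, and H.-K. Lo, ``How to share a quantum secret,'' {\em Phys. Rev. Lett.}, vol.~83, p.~648, 1999.

\bibitem{Got} D.~Gottesman, ``Theory of quantum secret sharing,'' {\em Phys. Rev. A}, vol.~61, p.~042311, 2000.

\bibitem{KL} E.~Knill and R.~Laflamme, ``Theory of quantum error-correcting codes,'' {\em Phys. Rev. A}, vol.~55, p.~900, 1997.

\bibitem{CC} N.~J. Cerf and R.~Cleve, ``Information-theoretic interpretation of quantum error-correcting codes,'' {\em Phys. Rev. A}, vol.~56, p.~1721, 1997.

\bibitem{Rains} E.~M. Rains, ``Nonbinary quantum codes,'' {\em IEEE Trans. Inf. Theory}, vol.~45, p.~1827, 1999.

\bibitem{HG} F.~Huber and M.~Grassl, ``Quantum codes of maximal distance and highly entangled subspaces,'' {\em Quantum}, vol.~4, p.~284, 2020.

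\bibitem{CGS} C.~Cr\'epeau, D.~Gottesman, and A.~Smith, ``Approximate quantum error-correcting codes and secret sharing schemes,'' in {\em Proc. EUROCRYPT}, p.~285, 2005.

\bibitem{BGG} T.~Bergamaschi, L.~Golowich, and S.~Gunn, ``Approaching the quantum Singleton bound with approximate error correction,'' in {\em Proc. STOC}, 2024. arXiv:2212.09935.

\bibitem{Ouyang} Y.~Ouyang, K.~Goswami, J.~Romero, B.~C. Sanders, M.-H. Hsieh, and M.~Tomamichel, ``Approximate reconstructability of quantum states and noisy quantum secret sharing schemes,'' arXiv:2302.02509, 2023.

\bibitem{HP} P.~Hayden and J.~Preskill, ``Black holes as mirrors: quantum information in random subsystems,'' {\em J. High Energy Phys.}, no.~09, p.~120, 2007.

\bibitem{MTW} F.~Ma, X.~Tan, and J.~Wright, ``Haar random codes attain the quantum Hamming bound, approximately,'' arXiv:2510.07158, 2025.

\bibitem{GHW} M.~Grassl, F.~Huber, and A.~Winter, ``Entropic proofs of Singleton bounds for quantum error-correcting codes,'' {\em IEEE Trans. Inf. Theory}, vol.~68, p.~3942, 2022.

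\bibitem{MW} M.~Mamindlapally and A.~Winter, ``Singleton bounds for entanglement-assisted classical and quantum error correcting codes,'' arXiv:2202.02184, 2022.

\bibitem{Wilde} M.~M. Wilde, ``Second-order asymptotics for the quantum and private capacities of the erasure channel,'' arXiv:2611.32395, 2026.

\bibitem{Gullans} M.~J. Gullans, S.~Krastanov, D.~A. Huse, L.~Jiang, and S.~T. Flammia, ``Quantum coding with low-depth random circuits,'' {\em Phys. Rev. X}, vol.~11, p.~031066, 2021.

\bibitem{ABKL} A.~Ashikhmin, A.~Barg, E.~Knill, and S.~Litsyn, ``Quantum error detection II: Bounds,'' {\em IEEE Trans. Inf. Theory}, vol.~46, p.~789, 2000.

\bibitem{Guo} K.~Guo, F.~Shi, Y.~Zhou, and Q.~Zhao, ``Approximate $k$-uniform states: definition, construction and applications,'' arXiv:2507.19018, 2025.

\bibitem{Cuts} ``How many balanced bipartitions can be maximally entangled?,'' arXiv:2612.44297.

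\bibitem{RT} J.~Radhakrishnan and A.~Ta-Shma, ``Bounds for dispersers, extractors, and depth-two superconcentrators,'' {\em SIAM J. Discrete Math.}, vol.~13, p.~2, 2000.

\bibitem{GB} M.~Grassl and T.~Beth, ``A note on non-additive quantum codes,'' arXiv:quant-ph/9703016, 1997.

\bibitem{AK} A.~Ashikhmin and E.~Knill, ``Nonbinary quantum stabilizer codes,'' {\em IEEE Trans. Inf. Theory}, vol.~47, p.~3065, 2001.

\bibitem{KKKS} A.~Ketkar, A.~Klappenecker, S.~Kumar, and P.~K. Sarvepalli, ``Nonbinary stabilizer codes over finite fields,'' {\em IEEE Trans. Inf. Theory}, vol.~52, p.~4892, 2006.

\bibitem{KRS} R.~K\"onig, R.~Renner, and C.~Schaffner, ``The operational meaning of min- and max-entropy,'' {\em IEEE Trans. Inf. Theory}, vol.~55, p.~4337, 2009.

\bibitem{Tom} M.~Tomamichel, {\em Quantum Information Processing with Finite Resources}. Springer, 2016.

\bibitem{BC} S.~L. Braunstein and C.~M. Caves, ``Statistical distance and the geometry of quantum states,'' {\em Phys. Rev. Lett.}, vol.~72, p.~3439, 1994.

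\bibitem{BOW} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright, ``Quantum state certification,'' in {\em Proc. STOC}, p.~503, 2019.

\bibitem{AM} K.~M.~R. Audenaert and M.~Mosonyi, ``Upper bounds on the error probabilities and asymptotic error exponents in quantum multiple state discrimination,'' {\em J. Math. Phys.}, vol.~55, p.~102201, 2014.

\bibitem{FC} C.~A. Fuchs and C.~M. Caves, ``Mathematical techniques for quantum communication theory,'' {\em Open Syst. Inf. Dyn.}, vol.~3, p.~345, 1995.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in {\em Handbook of the Geometry of Banach Spaces}, vol.~1, p.~317. North-Holland, 2001.

\bibitem{Taylor} D.~E. Taylor, {\em The Geometry of the Classical Groups}. Heldermann, 1992.

\end{thebibliography}

\end{document}
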